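\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE UNIFORM GRID VERSUS WHITE NOISE}\\
\vspace{2mm}
{\bf IN LINEAR ILL POSED INTEGRAL EQUATIONS.}\\
\vspace{3mm}
{\bf Sharp smoothness thresholds for almost all sample sizes.}\\
\vspace{4mm}
{\sc Abstract.}
\end{center}

A fixed periodic function is observed with noise at the points $i/n$, directly or through a polynomially ill posed convolution. When the observed function has H\"older smoothness $\beta<1/2$, this experiment is not equivalent to white noise. We prove that for $\beta>1/4$ and Gaussian errors, locally uniformly efficient white noise estimators nevertheless remain efficient on the grid for all but $X^{1/(2\beta)-1+o(1)}$ of the sample sizes $n\le X$. This covers functionals with a sufficiently smooth gradient and a quadratic remainder; for nonlinear ones the solution must also have smoothness above $1/4$. If the gradient is continuous and nonzero, no estimator and no deterministic design gives a smaller exponent, and for $\beta<1/4$ some function makes the rate $n^{-1/2}$ fail at almost every $n$. In dimension $d$ the corresponding threshold is $d^2/(2d+2)$ for cubic grids and $d/4$ for lattices built from a number field. Related thresholds are found for the solution and for its energy, together with an adaptive confidence interval for the energy.

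\section{Statement of problem.}

Let $f$ be an unknown real function on the torus $\T^d=\mathbb{R}^d/\Z^d$ and let $R$ be a known kernel, possibly a distribution. The data are
$$
y(t)=g(t)+\sigma\xi_t,\quad t\in Z(n),\qquad g=R*f, \eqno(1)
$$
where $Z(n)$ is a deterministic plan (design) of $n$ points and the $\xi_t$ are independent errors. The basic case is the uniform grid $Z(n)=\{i/n\}$ in dimension one. The function $f$ stays fixed while $n\to\infty$.

Ostrovsky and Sirota \cite{OS} considered (1) for a Riemann integrable $f$. They sought optimal estimators of $f$ and of its energy $H(f)=\int f^2$, with confidence regions. Their argument treats the empirical Fourier coefficients as if they came from the white noise model
$$
dY(t)=g(t)\,dt+\sigma n^{-1/2}\,dW(t). \eqno(2)
$$
This substitution ignores aliasing. For Gaussian errors on a cubic grid it is justified when $g$ has smoothness $\beta>d/2$, by Brown and Low \cite{BL}, Rohde \cite{Ro} and Reiss \cite{Re}. In dimension one the equivalence already fails at $\beta=1/2$, see \cite{BZ}.

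Efficient estimation in (2), and in the density model, extends much further. The energy and other smooth integral functionals can be estimated efficiently down to smoothness $d/4$; see \cite{BR}, \cite{DN}, \cite{INK}, \cite{La}, and \cite{BM} for inverse problems. For $d/4<\beta<d/2$ none of this can hold uniformly on a deterministic plan, since a function of smoothness $\beta$ may vanish on $Z(n)$ and have an integral of order $n^{-\beta/d}$. That function, however, changes with $n$.

\vspace{3mm}
{\bf We determine at how many sample sizes one fixed function can defeat the white noise theory.}
\vspace{3mm}

For Gaussian errors, the lattice plans of Section 3 and functionals with a sufficiently smooth nonzero gradient, the answer at the rate $n^{-1/2}$ is
$$
X^{d/(2\beta)-1+o(1)}\quad\hbox{sample sizes up to } X,
$$
provided the plan has that many sample sizes (Theorems 1 and 2). The exponent is $0$ at the Brown--Low threshold $d/2$ and reaches $1$ exactly at the Bickel--Ritov threshold $d/4$. Thus in direct regression on the uniform grid, efficiency survives for almost all $n$ throughout the gap between the two thresholds. Theorems 3, 4 and 6 treat the solution, the energy and its confidence interval, for errors with four moments and for classes with $L_2$ smoothness, as in \cite{OS}. Theorem 5 settles the endpoint $1/4$ for the energy in direct regression, without logarithmic loss.

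The closest earlier work that we know is in numerical integration. Bakhvalov \cite{B61} and Kritzer, Kuo, Nuyens and Ullrich \cite{KKNU} choose the number of nodes of a lattice rule at random and use the fact that a frequency has few divisors. Our Lemma 1 rests on the same fact. In \cite{KKNU} smoothness below $1/2$ is handled by an additional random shift; our plans are not shifted, and the exponents are different. The passage from sampled data to white noise with an interpolated drift follows \cite{Ro}, \cite{Re}. Our lower bounds combine Bakhvalov's functions vanishing at the nodes \cite{B59} with a product prior, as is usual for individual lower rates \cite{AGK}.

\section{Notation. Assumptions.}

{\bf 1.} Write $e_k(t)=e^{2\pi i k\cdot t}$ and $|k|=\max_j|k_j|$. Degrees of trigonometric polynomials refer to $|k|$. The symbol $\|\cdot\|$ is the $L_2(\T^d)$ norm, and $H^\lambda$ is the Sobolev space. The kernel is real, with Fourier coefficients $1/w(k)$, and {\sc we assume}
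$$
|w(k)|\asymp(1+|k|)^\theta,\qquad \theta\ge0. \eqno(3)
$$
Direct regression is the case $w\equiv1$. Let $c(k)$ be the Fourier coefficients of $g$, so that those of $f$ are $w(k)c(k)$. As in \cite{OS}, put
$$
\rho(N)=\sum_{|k|>N}|w(k)c(k)|^2,\qquad A(N,n)=\frac{\sigma^2}{n}\sum_{|k|\le N}|w(k)|^2+\rho(N).
$$
The level $\sigma>0$ is known. The errors have mean $0$, variance $1$ and uniformly bounded fourth moments, and their laws do not depend on $f$.

{\bf 2.} Let $F$ be a power of $2$ and let $\Phi_F$ be the Fej\'er kernel of degree $F-1$. Denote by $V_F$ the product of $d$ copies of the de la Vall\'ee Poussin kernel $2\Phi_{2F}-\Phi_F$, and also the convolution with it. Its Fourier coefficients $v_F(k)$ lie in $[0,1]$, equal $1$ for $|k|\le F$ and vanish for $|k|\ge2F$. Changing the minus sign to a plus shows that $|V_F|$ is majorized by a polynomial of degree less than $2F$ with integral $3^d$.

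Let $s>0$, $\beta=s+\theta$ and $0<\alpha\le\beta$. The space $\cF(\alpha,\beta)$ consists of those $f$ for which $g$ is continuous and
$$
|||f|||=\|g\|_\infty+\sup_F\left(F^\alpha\|g-V_Fg\|_\infty+F^\beta\|g-V_Fg\|\right)<\infty .
$$
Equivalently, $\rho(N)=O(N^{-2s})$ and $g$ has H\"older--Zygmund smoothness $\alpha$. Thus $\cF(\beta,\beta)$ is the H\"older--Zygmund class. For $\beta<d/2$ put
$$
\kappa=\frac{\alpha}{d-2\beta+2\alpha}. \eqno(4)
$$
Then $\kappa<1/2$, and $\kappa=\beta/d$ if $\alpha=\beta$. The numbers $\kappa-1/4$ and $\alpha+\beta-d/2$ have the same sign.

{\bf 3.} For a set $\cE$ of positive integers let $\cE[X]=\#\{n\in\cE:n\le X\}$. For $\tau\ge0$ we say that $\cE$ has {\it exponent at most $\tau$} if $\cE[X]=O(X^{\tau+\varepsilon})$ for every $\varepsilon>0$. For $\tau<0$ the phrase means that $\cE$ is finite. In both cases it suffices that every block $(X,2X]$, with $X$ a power of $2$, contains at most $C_\varepsilon X^{\tau+\varepsilon}$ elements of $\cE$. ``Almost all'' means all outside a set of (relative) density zero.

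Events $A_n$ {\it fail along} an infinite set $\cE$ if
$$
\frac1{\cE[X]}\sum_{n\in\cE,\ n\le X}{\bf P}_f(A_n)\to0,\qquad X\to\infty .
$$

{\bf 4.} We use two conditions on a functional $T:\cF(\alpha,\beta)\to\mathbb{R}$.

(T1) {\it at the point $f$.} There is a gradient $\mu\in L_2$ such that for every $B$
$$
\Big|T(f+u)-T(f)-\int\mu\,(R*u)\Big|\le C_B\|u\|^2\quad\hbox{whenever }|||u|||\le B .
$$

(T2) {\it at the point $f_0$.} For all $f$ near $f_0$ and all $u$, the derivative of $T$ at $f$ in the direction $u$ equals $\int\mu_f\,(R*u)$. The map $f\mapsto\mu_f\in L_1$ is continuous at $f_0$, and $\mu_{f_0}\ne0$.

The following functionals satisfy (T1) everywhere, and (T2) wherever the gradient is nonzero: the linear functionals $\int\mu g$ with $\mu\in L_2$; the integrals $\int\Gamma(f)$ with $\Gamma\in C^2$, if $w\equiv1$; and the energy, if $s>\theta$. The gradient of the energy is $2m$, where
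$$
m=\sum_k|w(k)|^2c(k)e_k\in H^\lambda\quad\hbox{for all }\lambda<s-\theta . \eqno(5)
$$

\section{Lattice plans.}

Let $\cS$ be an infinite set of sample sizes. For $n\in\cS$ let $Z(n)$ be a subgroup of $\T^d$ of order $n$, and let $\Lambda_n=\{k\in\Z^d:e_k\equiv1\hbox{ on }Z(n)\}$. We call the plan {\it admissible} if, for some $c_0>0$, every $\varepsilon>0$ and every $k\ne0$,
$$
k\in\Lambda_n\ \Rightarrow\ |k|\ge c_0n^{1/d},\qquad \#\{n\in\cS:k\in\Lambda_n\}\le C_\varepsilon|k|^\varepsilon . \eqno(6)
$$
A positive integer $l$ has $O(l^\varepsilon)$ divisors, so the following plans are admissible.

{\it The uniform grid.} Here $d=1$, $\cS=\mathbb{N}$ and $\Lambda_n=n\Z$.

{\it Cubic grids.} Here $n=q^d$, $\Lambda_n=q\Z^d$ and $\cS[X]\sim X^{1/d}$.

{\it Ideal plans.} Identify the ring of integers of a number field of degree $d$ with $\Z^d$. Let $\cS$ be the set of norms of nonzero ideals, let $\Lambda_n$ be one ideal of norm $n$, and let $Z(n)$ be its annihilator. If $0\ne k\in\Lambda_n$, then $n$ divides the norm of $k$, a nonzero integer of size $O(|k|^d)$. This gives (6). The number of ideals of norm at most $X$ is asymptotic to a positive multiple of $X$, and $O(n^\varepsilon)$ ideals have norm $n$ \cite{Ma}. Hence $\cS[X]=X^{1-o(1)}$. For the field $\mathbb{Q}(i)$ these plans are rotated square grids. Quadrature formulas built from ideals go back to \cite{VT}.

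\vspace{2mm}
For an admissible plan write
$$
M_nh=\frac1n\sum_{t\in Z(n)}h(t),\qquad\Delta_nh=M_nh-\int h,\qquad c(k,n)=M_n(y\,\overline{e_k}).
$$
Given a large $n$, let $X$ be the power of $2$ with $X<n\le2X$. Let $J$ be the largest power of $2$ with $4J\le c_0X^{1/d}$. Then $J\asymp n^{1/d}$, and
$$
\Delta_nP=0\quad\hbox{for every polynomial $P$ of degree at most }4J. \eqno(7)
$$
In particular, the functions $e_k$ with $|k|\le2J$ are orthonormal for $M_n$.

\section{Main result. Transfer from white noise to the grid.}

Let $\zeta'_k$ be the Fourier coefficients of an auxiliary white noise, independent of the data. Define $Y^{(n)}$ by its Fourier coefficients
$$
Y^{(n)}_k=v_J(k)\,c(k,n)+\sigma n^{-1/2}\sqrt{1-v_J(k)^2}\ \zeta'_k . \eqno(8)
$$
Any estimator $T_n$ designed for (2) can be applied to $Y^{(n)}$.

We say that $T_n$ has the {\it locally uniform limit law $\cL$ at $f$, with rate $n^{-r}$,} if the following holds. For every sequence $f_n$ bounded in $\cF(\beta,\beta)$ with $\|f_n-f\|\to0$, the law of $n^r(T_n-T(f_n))$ in the model (2) with signal $f_n$ converges to $\cL$. Efficiency is the case where $r=1/2$ and $\cL=N(0,\sigma^2\|\mu\|^2)$.

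\vspace{3mm}
{\bf Theorem 1.} {\it Let the plan be admissible, the errors Gaussian, $\beta<d/2$, $r>0$ and $f\in\cF(\beta,\beta)$. Let $T$ satisfy {\rm(T1)} at $f$ with $\mu\in H^\lambda$, where $\lambda\ge0$ and $\lambda+\beta>rd$. If $T$ is not linear, suppose also that $2s>rd$. Then there is a set $\cE\subset\cS$ of exponent at most
$$
\tau=rd/\beta-1
$$
with the following property. For every $T_n$ having a locally uniform limit law $\cL$ at $f$ with rate $n^{-r}$,}
$$
n^r\big(T_n(Y^{(n)})-T(f)\big)\Rightarrow\cL,\qquad n\to\infty,\ n\in\cS\setminus\cE .
$$

The exponent cannot be lowered by changing the estimator or the plan.

\vspace{3mm}
{\bf Theorem 2.} {\it Let $0<\alpha\le\beta<d/2$ and let $T$ satisfy {\rm(T2)} at $f_0\in\cF(\alpha,\beta)$. Let $\cE$ be any infinite set with $\cE[X]=O(X^{\tau'})$, where
$$
\tau'<r/\kappa-1 .
$$
For $n\in\cE$ let $Z(n)$ be arbitrary deterministic plans of at most $n$ points, and let $\hat T_n$ be arbitrary, possibly randomized, estimators. Then every neighbourhood of $f_0$ contains an $f$ for which the events $\{|\hat T_n-T(f)|\le n^{-r}\log n\}$ fail along $\cE$.}

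\vspace{3mm}
{\bf Remark 1.} For $\alpha=\beta$ the exponents of the two theorems coincide. Take $r=1/2$ and compare $X^\tau$ with $\cS[X]$. Under the remaining assumptions of the theorems, efficiency transfers for almost all $n\in\cS$ when $\beta$ exceeds the threshold in the table. Below it, every estimator fails for some $f$ at almost all $n\in\cS$.
\begin{center}
\begin{tabular}{l|ccc}
plan & uniform grid & cubic grids & ideal plans\\ \hline
threshold & $1/4$ & $d^2/(2d+2)$ & $d/4$
\end{tabular}
\end{center}
Theorem 2 with $\tau'=1$ shows that no deterministic plan has a threshold below $d/4$. So the uniform grid is optimal in dimension one, and cubic grids are not optimal for $d\ge2$.

\vspace{3mm}
For the solution itself consider the projection estimator
$$
f(N,n)=\sum_{|k|\le N}w(k)c(k,n)e_k,\qquad N\asymp n^{1/(2\beta+d)} .
$$
Its risk in white noise is $A(N,n)\asymp n^{-2s/(2\beta+d)}$.

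\vspace{3mm}
{\bf Theorem 3.} {\it Let $0<\alpha\le\beta<d/2$ and $\tau_1=\beta/(\kappa(2\beta+d))-1$.

{\rm(a)} For an admissible plan and every $f\in\cF(\alpha,\beta)$, we have ${\bf E}\|f(N,n)-f\|^2\sim A(N,n)$ outside a set of exponent at most $\tau_1$.

{\rm(b)} Let $\cE$ be infinite, with $\cE[X]=O(X^{\tau'})$ and $\tau'<\tau_1$. For arbitrary deterministic plans of at most $n$ points and arbitrary estimators $\hat f_n$, there is $f\in\cF(\alpha,\beta)$ for which the events $\{\|\hat f_n-f\|\le n^{-s/(2\beta+d)}\log n\}$ fail along $\cE$.}

\section{Energy estimation.}

With $X$ as in Section 3, put $K=\lfloor(X/\log X)^{1/(4\theta+d)}\rfloor$ and
$$
H(n)=\sum_{|k|\le K}|w(k)|^2\big(|c(k,n)|^2-\sigma^2/n\big). \eqno(9)
$$
This is the estimator of \cite{OS} with a different cut-off, one that depends on neither $s$ nor $\alpha$. We work under the condition $s>\theta+d/4$ known from white noise, where the efficiency constant is $4\sigma^2\|m\|^2$; see \cite{BM} for $d=1$.

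\vspace{3mm}
{\bf Theorem 4.} {\it Let the plan be admissible, $f\in\cF(\alpha,\beta)$ and $s>\theta+d/4$. There is a set $\cE$ such that, as $n\to\infty$ in $\cS\setminus\cE$,
$$
\sqrt n\,(H(n)-H(f))\Rightarrow N(0,4\sigma^2\|m\|^2),\qquad n\,{\bf E}(H(n)-H(f))^2\to4\sigma^2\|m\|^2, \eqno(10)
$$
and:

{\rm(a)} if $\beta>d/2$, then $\cE$ is finite;

{\rm(b)} if $\alpha=\beta<d/2$, then $\cE$ has exponent at most $d/(2\beta)-1<1$;

{\rm(c)} if $\alpha+\beta>d/2$, then $\cE$ has exponent at most $\tau$ for some $\tau<1$.}

\vspace{3mm}
Theorem 2 gives a converse to each part. For $\beta<d/2$ infinitely many exceptions are unavoidable. The exponent in (b) is exact whenever $\cS$ is large enough to contain a set of that size. For $\alpha+\beta<d/2$ we have $\kappa<1/4$, so every estimator fails for some $f$ at almost all $n$.

\vspace{3mm}
In direct regression on the uniform grid we can remove the factor $X^\varepsilon$ at the endpoint and allow jumps. For a bounded measurable periodic $h$, defined at every point, let $\osc(t,\delta)$ be its oscillation on $(t-\delta,t+\delta)$. Put
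$$
\Omega(h,\delta)=\|\osc(\cdot,\delta)\| .
$$
This is the averaged modulus of Sendov and Popov \cite{SP}. It tends to $0$ exactly when $h$ is Riemann integrable. It is $O(\delta^{1/p})$ for functions of bounded $p$-variation, $p\ge2$. The classical bound for Riemann sums is $|\Delta_nh|\le\Omega(h,1/n)$. On average over $n$, the relevant scale turns out to be $1/n^2$.

\vspace{3mm}
{\bf Theorem 5.} {\it Let $d=1$, $w\equiv1$ and $Z(n)=\{i/n\}$.

{\rm(a)} There is an absolute constant $C$ such that for every $h$ as above and every power of two $X\ge2$
$$
\frac1X\sum_{X<n\le2X}|\Delta_nh|\le C\sum_{j\ge0}(j+1)\,2^{-j/2}\,\Omega(h,2^j/X^2). \eqno(11)
$$

{\rm(b)} Let $\omega(\delta)=o(\delta^{1/4})$. Choose integers $L=L_n\to\infty$ so slowly that $L=o(n)$ and $\omega((L+1)/n)=o(n^{-1/4})$, and put
$$
H_1(n)=\frac1{nL}\sum_{l=1}^L\sum_{t\in Z(n)}y(t)\,y(t+l/n).
$$
If $\Omega(f,\delta)=O(\omega(\delta))$, then $\sqrt n\,(H_1(n)-H(f))\Rightarrow N(0,4\sigma^2H(f))$ along a set of $n$ of density one.

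{\rm(c)} No estimator has the property in {\rm(b)} for all H\"older functions of order $1/4$.}

\section{Proofs.}

Constants $C,c$ may depend on the parameters of the model and on $|||f|||$. The number $\varepsilon>0$ is arbitrarily small.

\vspace{3mm}
{\bf A. Aliasing on a set of sample sizes.}

Let the plan be admissible. Let $\cN\subset\cS\cap(X,2X]$ be any set of $Q\ge1$ elements; note that $Q\le X$. For numbers $x_n$ put $\|x_n\|_\cN=(Q^{-1}\sum_{n\in\cN}|x_n|^2)^{1/2}$.

\vspace{2mm}
{\bf Lemma 1.} {\it For every polynomial $h$ of degree at most $F$,}
$$
\|\Delta_nh\|_\cN\le C_\varepsilon F^{d/2+\varepsilon}(QX)^{-1/2}\|h\| .
$$

{\bf Proof.} The number $\Delta_nh$ is the sum of the coefficients $\hat h(k)$ over $k\in\Lambda_n$ with $0<|k|\le F$. By the first part of (6), this sum is empty if $F<c_0n^{1/d}$. Otherwise a packing argument shows that it has at most $CF^d/n$ terms. By Cauchy--Schwarz and the second part of (6),
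$$
\sum_{n\in\cN}|\Delta_nh|^2\le\frac{CF^d}X\sum_{0<|k|\le F}|\hat h(k)|^2\,\#\{n:k\in\Lambda_n\}\le\frac{C_\varepsilon F^{d+2\varepsilon}}X\|h\|^2 .\qquad\square
$$

For $f\in\cF(\alpha,\beta)$ put $g_F=V_Fg-V_{F/2}g$. This polynomial has degree less than $2F$, and
$$
\|g_F\|_\infty\le CF^{-\alpha},\qquad\|g_F\|\le CF^{-\beta},\qquad\|g_F^2\|=\|g_F\|_4^2\le CF^{-\alpha-\beta}. \eqno(12)
$$
Sums over $F$ run over powers of $2$. For a power of two $G$, the series $g-V_Gg=\sum_{F>G}g_F$ converges uniformly.

\vspace{2mm}
{\bf Lemma 2.} {\it Let $\alpha=\beta<d/2$. For every polynomial $P$ of degree less than $2J$,}
$$
\|\Delta_n(Pg)\|_\cN\le C_\varepsilon X^\varepsilon(QX)^{-\beta/d}\|P\| .
$$

{\bf Proof.} Take a power of two $G\ge J$ with $G\asymp(QX)^{1/d}$. By (7), $\Delta_n(PV_Jg)=0$ and $M_n|P|^2=\|P\|^2$. The latter identity gives
$$
|\Delta_n(P(g-V_Gg))|\le2\|P\|\,\|g-V_Gg\|_\infty\le CG^{-\beta}\|P\| .
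$$
For the frequencies in between, Lemma 1 and (12) give
$$
\sum_{J<F\le G}\|\Delta_n(Pg_F)\|_\cN\le\frac{C_\varepsilon\|P\|}{(QX)^{1/2}}\sum_{F\le G}F^{d/2-\beta+\varepsilon}\le C_\varepsilon G^{\varepsilon-\beta}\|P\| .
$$
Since $G\le CX^{2/d}$, the lemma follows. $\square$

\vspace{2mm}
Put $D_n(G)=(M_n(g-V_Gg)^2)^{1/2}$ and $D_n=D_n(J)$.

\vspace{2mm}
{\bf Lemma 3.} {\it We always have $D_n\le CJ^{-\alpha}$. Moreover:

{\rm(i)} if $\alpha+\beta\le d/2$, then $\|D_n\|_\cN\le CJ^{-\beta}+C_\varepsilon X^\varepsilon(QX)^{-\kappa}$;

{\rm(ii)} if $\alpha+\beta=d/2+4\eta$ with $\eta>0$, then $\|D_n(G)\|_\cN\le CG^{-\beta}+CG^{-\eta}(QX)^{-1/4}$ for all $G\ge J$;

{\rm(iii)} if $\beta>d/2$, then $D_n\le CJ^{-\beta}$.}

{\bf Proof.} The first claim follows from the definition of the class. Apply Lemma 1 to $h=g_F^2$ and use $M_ng_F^2=\|g_F\|^2+\Delta_n(g_F^2)$. With (12) this gives
$$
\big\|(M_ng_F^2)^{1/2}\big\|_\cN\le CF^{-\beta}+C_\varepsilon F^{(d/2-\alpha-\beta+\varepsilon)/2}(QX)^{-1/4}. \eqno(13)
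$$
For (ii), take $\varepsilon=2\eta$ and sum (13) over $F>G$ by Minkowski's inequality.

For (i), choose $G\ge J$ with $G^{d-2\beta+2\alpha}\asymp QX$, so that $G^{-\alpha}\asymp(QX)^{-\kappa}$. The sum of (13) over $J<F\le G$ is at most $CJ^{-\beta}+C_\varepsilon G^{\varepsilon/2-\alpha}$. The remaining part satisfies $D_n(G)\le CG^{-\alpha}$.

For (iii), note that when $F\ge J$ a coset of $\Lambda_n$ has at most $CF^d/n$ points with $|k|<2F$. Characters from different cosets are orthogonal for $M_n$, so $M_ng_F^2\le CF^dn^{-1}\|g_F\|^2$. Sum the square roots over $F>J$. $\square$

\vspace{2mm}
Finally, write
$$
c(k,n)=c(k)+b(k)+\sigma n^{-1/2}\zeta_k,\qquad b(k)=\Delta_n(g\,\overline{e_k}),\qquad\zeta_k=\sqrt n\,M_n(\xi\,\overline{e_k}).
$$
By (7), ${\bf E}\zeta_k\overline{\zeta_l}={\bf 1}\{k=l\}$ for $|k|,|l|\le2J$. Also by (7), $b(k)=M_n((g-V_Jg)\overline{e_k})$ for $|k|\le J$. Bessel's inequality yields
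$$
\sum_{|k|\le J}|b(k)|^2\le D_n^2 . \eqno(14)
$$

{\bf B. The upper bounds; Theorems 1 and 3(a).}

{\bf 1.} For Gaussian errors, $(\zeta_k)_{|k|\le2J}$ has the law of the corresponding coefficients of white noise. Hence $Y^{(n)}$ is distributed {\it exactly} as in (2), with the drift
$$
g^{(n)}(t)=M_n\big(V_J(t-\cdot)\,g\big)
$$
in place of $g$. This drift is a polynomial of degree less than $2J$. Define $f_n$ by $R*f_n=g^{(n)}$.

{\bf 2.} By (7), the map $g\mapsto g^{(n)}$ reproduces $V_{J/2}g$. By (7) and the majorant of $|V_J|$, its norm on bounded functions is at most $3^d$. Therefore
$$
\|g^{(n)}-g\|_\infty\le(3^d+1)\|g-V_{J/2}g\|_\infty\le CJ^{-\beta}.
$$
It follows that $\|g^{(n)}-V_Fg^{(n)}\|_\infty\le CF^{-\beta}$ for $F\le J$, while for $F\ge2J$ this norm is zero. So the sequence $f_n$ is bounded in $\cF(\beta,\beta)$. Also
$$
\|f_n-f\|^2\le CJ^{2\theta}\|g^{(n)}-g\|^2+\rho(2J)\le CJ^{-2s}.
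$$
The assumption on $T_n$ now gives $n^r(T_n(Y^{(n)})-T(f_n))\Rightarrow\cL$ along $\cS$.

{\bf 3.} It remains to compare $T(f_n)$ with $T(f)$. Since $\int\mu g^{(n)}=M_n(gV_J\mu)$,
$$
\int\mu\,(g^{(n)}-g)=\Delta_n(gV_J\mu)+\int(V_J\mu-\mu)\,g .
$$
The last integral involves only the frequencies $|k|>J$, so it is $O(J^{-\lambda-\beta})=o(n^{-r})$. The remainder in (T1) vanishes for linear $T$, and otherwise it is $O(J^{-2s})=o(n^{-r})$. Thus $T(f_n)-T(f)=o(n^{-r})$ outside
$$
\cE=\{n\in\cS:|\Delta_n(gV_J\mu)|>n^{-r}/\log n\}.
$$
The polynomial $V_J\mu$ is the same throughout a block $(X,2X]$. If $\cN=\cE\cap(X,2X]$ is not empty, Lemma 2 gives
$$
X^{-r}/\log X\le C_\varepsilon X^\varepsilon(QX)^{-\beta/d}.
$$
After renaming $\varepsilon$, this reads $Q\le C_\varepsilon X^{rd/\beta-1+\varepsilon}$. Theorem 1 is proved.

{\bf 4.} For Theorem 3(a), note that $N\le J$ for large $n$ and that
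$$
{\bf E}\|f(N,n)-f\|^2=A(N,n)+\sum_{|k|\le N}|w(k)b(k)|^2 .
$$
By (14) the last sum is at most $CN^{2\theta}D_n^2$, whereas $A(N,n)\ge cN^{2\theta}n^{-2\beta/(2\beta+d)}$. So we may take
$$
\cE=\{n\in\cS:D_n>n^{-\beta/(2\beta+d)}/\log n\}.
$$
The term $J^{-\beta}$ is negligible against this level. If $\alpha+\beta\le d/2$, apply Lemma 3(i) to $\cE\cap(X,2X]$ as in step 3; it gives $Q\le C_\varepsilon X^{\tau_1+\varepsilon}$. If $\alpha+\beta>d/2$, then $\beta/(2\beta+d)<1/4$, and Lemma 3(ii) with $Q=1$ shows that $\cE$ is finite. $\square$

\vspace{3mm}
{\bf C. The lower bounds; Theorems 2 and 3(b).}

{\bf 1.} We construct one perturbation for each block of sample sizes. Let $A_i$ be the union of the plans $Z(n)$ with $n\in\cE$ and $n\le2^i$. It has at most $N_i=C2^{i(1+\tau')}$ points. Define $F_i$ and $a_i$ by
$$
F_i^{\,d-2\beta+2\alpha}=iN_i,\qquad a_i=F_i^{-\alpha}=(iN_i)^{-\kappa}.
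$$
Mollify the indicator of the $2/F_i$-neighbourhood of $A_i$ at the scale $1/F_i$. The result is a smooth function $0\le\chi_i\le1$, equal to $1$ on $A_i$, whose derivatives of order $j$ are $O(F_i^j)$. Its support has measure at most
$$
CN_iF_i^{-d}=Ci^{-1}F_i^{2\alpha-2\beta}\to0. \eqno(15)
$$
Let $\phi_i$ be smooth, with $|\phi_i|\le1$ and derivatives of order $j$ bounded by $C_jK_i^j$, where $1\le K_i\le a_i^{-1/\beta}\le F_i$. Put
$$
h_i=a_i\phi_i(1-\chi_i),\qquad R*u_i=h_i .
$$
Then $h_i=0$ on $A_i$.

We claim that $|||u_i|||\le C$. Fix an integer $l>\beta$ and let $p\in\{2,\infty\}$. By Jackson's inequality \cite{Ni}, if $\|h\|_p\le b$ and all derivatives of $h$ of order $l$ have $L_p$ norm at most $bF^l$, then
$$
\|h-V_Gh\|_p\le Cb\min(1,(F/G)^l).
$$
For $h=a_i\phi_i$ use $F=K_i$ and $b=Ca_i\le CK_i^{-\beta}$. For $h=a_i\phi_i\chi_i$ use $F=F_i$, with $b=CF_i^{-\alpha}$ when $p=\infty$ and, by (15), $b=CF_i^{-\beta}$ when $p=2$. The claim follows.

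{\bf 2.} Let $U_i$ be independent and uniform on $[0,1]$, and let $\Pi$ be the law of
$$
f=f_0+\sum_{i\ge i_0}i^{-2}U_iu_i .
$$
For large $i_0$ all these functions lie in any given neighbourhood of $f_0$. If $n\in\cE$ and $2^{i-1}<n\le2^i$, then the law of the data does not depend on $U_i$.

{\bf 3.} For Theorem 2 take $K_i=1$ and $\phi_i=\phi$, where $\phi$ is fixed and $\int\mu_{f_0}\phi=3c_1>0$. By (T2) and (15), we can choose $i_0$ so that $\|\mu_f-\mu_{f_0}\|_1\le c_1$ for all our $f$, and $\int|\mu_{f_0}|\chi_i\le c_1$ for $i\ge i_0$. Then $T$ is a continuous function of the $U_i$, and
$$
\frac{\partial T}{\partial U_i}=i^{-2}a_i\int\mu_f\,\phi\,(1-\chi_i)\ge c_1i^{-2}a_i .
$$
Condition on the other variables $U_j$, the data and the randomization. The estimate is then a fixed number, and $U_i$ is still uniform. Denote by $p_n(f)$ the probability of the event in the theorem. For large $n\in\cE\cap(2^{i-1},2^i]$ we obtain
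$$
\int p_n(f)\,\Pi(df)\le\frac{2n^{-r}\log n}{c_1i^{-2}a_i}\le Cn^{-\gamma} \eqno(16)
$$
with some $\gamma>0$, because $\kappa(1+\tau')<r$.

Enumerate $\cE$ as $n_1<n_2<\dots$. Since $n_j\ge j$, (16) shows that $\sum_jp_{n_j}(f)/j<\infty$ for $\Pi$-almost all $f$. By Kronecker's lemma the averages of $p_{n_j}(f)$ tend to $0$. Theorem 2 is proved.

{\bf 4.} For Theorem 3(b) take $f_0=0$, $K_i=\lfloor a_i^{-1/\beta}\rfloor$ and $\phi_i(t)=\cos(2\pi K_it_1)$. By (15), for large $i$ the coefficient of $h_i$ at $(K_i,0,\dots,0)$ has modulus at least $a_i/4$. Hence
$$
\|u_i\|\ge cK_i^\theta a_i\ge ca_i^{s/\beta}.
$$
With the same conditioning, the values of $U_i$ for which $\|\hat f_n-f\|\le\delta$ fill an interval of length at most $2\delta i^2/\|u_i\|$. Take $\delta=n^{-s/(2\beta+d)}\log n$. This length is $O(n^{-\gamma})$ for some $\gamma>0$, because $\kappa(1+\tau')<\beta/(2\beta+d)$. We finish as in step 3. $\square$

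\vspace{3mm}
{\bf D. The energy; Theorem 4.}

{\bf 1.} For large $n$ we have $K\le J$. Let $m_K$ be the part of (5) with $|k|\le K$. Since $m\in H^\lambda$ for some $\lambda>d/4$, the Sobolev embedding gives $\|m_K\|_4\le C$. Expanding (9), with all sums over $|k|\le K$,
\begin{align*}
H(n)-H(f)={}&2\sigma M_n(m_K\xi)-\rho(K)+\frac{\sigma^2}n\sum|w(k)|^2(|\zeta_k|^2-1)\\
&+2\Delta_n(m_Kg)+\sum|w(k)b(k)|^2+\frac{2\sigma}{\sqrt n}\,{\rm Re}\sum|w(k)|^2\overline{b(k)}\zeta_k .
\end{align*}
By (7) the first term has variance $4\sigma^2\|m_K\|^2/n$. It satisfies Lyapunov's condition if $m\ne0$, since $M_nm_K^4=\|m_K\|_4^4\le C$. So (10) holds along any set on which the other five terms are $o(n^{-1/2})$ in mean square.

We have $\rho(K)\le CK^{-2s}=o(n^{-1/2})$, because $4s>4\theta+d$. The third term is a centered quadratic form in the errors with eigenvalues $\sigma^2|w(k)|^2/n$. Its variance is at most $Cn^{-2}\sum|w(k)|^4\le C/(n\log n)$. By (14), the fifth term is at most $CK^{2\theta}D_n^2$, and the sixth has second moment at most $Cn^{-1}K^{4\theta}D_n^2$. As $K^{2\theta}\le\sqrt n$, we obtain (10) outside
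$$
\cE=\big\{n\in\cS:|\Delta_n(m_Kg)|+K^{2\theta}D_n^2>n^{-1/2}/\log n\big\}.
$$

{\bf 2.} In cases (a) and (b), Lemma 3 gives $D_n\le CJ^{-\beta}$. Thus $K^{2\theta}D_n^2\le Cn^{-2s/d}$, which is negligible. In case (a), by (14),
$$
|\Delta_n(m_Kg)|=\Big|\sum|w(k)|^2\overline{c(k)}b(k)\Big|\le\|m\|D_n\le Cn^{-\beta/d},
$$
so $\cE$ is finite. In case (b), apply Lemma 2 with $P=m_K$, as in step B3.

{\bf 3.} In case (c) let $\cN=\cE\cap(X,2X]$ be nonempty. Let $\eta$ be as in Lemma 3(ii), and take a power of two $G\asymp X^{2/d}$. By (7),
$$
\Delta_n(m_Kg)=\sum_{J<F\le G}\Delta_n(m_Kg_F)+M_n(m_K(g-V_Gg)).
$$
By H\"older's inequality and (12), $\|m_Kg_F\|\le CF^{-d/4-2\eta}$. Lemma 1 with $\varepsilon=\eta$ bounds the $\cN$-norm of the sum by $CJ^{-\eta}G^{d/4}(QX)^{-1/2}$. The last term has modulus at most $\|m\|D_n(G)$. Using Lemma 3(ii) twice, we get
\begin{align*}
\|\Delta_n(m_Kg)\|_\cN&\le C\big(J^{-\eta}Q^{-1/2}+X^{-2\beta/d}+J^{-\eta}(QX)^{-1/4}\big),\\
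K^{2\theta}\|D_n\|_\cN^2&\le C\big(X^{-2s/d}+X^{2\theta/(4\theta+d)}(QX)^{-1/2}\big).
\end{align*}
Here $Q\le X$, $\beta\ge s>d/4$ and $2\theta/(4\theta+d)<1/2$. So every term is at most $CX^{-\gamma}Q^{-1/2}$ for some $\gamma>0$. Averaging the inequality that defines $\cE$ over $\cN$, we find $Q\le CX^{1-2\gamma}\log^2X$. $\square$

\vspace{3mm}
{\bf E. The endpoint; Theorem 5.}

The factor $F^\varepsilon$ in Lemma 1 is too expensive here. We avoid it by treating separately the points that belong to many grids.

{\bf 1.} To each pair $(a,n)$ with $X<n\le2X$ and $0\le a<n$ attach the mass ${\rm sign}(\Delta_nh)/(Xn)$ at the point $a/n$. Each mass has modulus at most $X^{-2}$. If $\nu$ is their sum, the left side of (11) equals $\int(h-\int h)\,d\nu$.

Let $S_\delta h(t)$ be the mean of $h$ over $(t-\delta,t+\delta)$, and put $h_\delta=S_\delta h-S_{2\delta}h$. Since $S_{1/2}h=\int h$,
$$
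h-\int h=(h-S_{X^{-2}}h)+\sum_\delta h_\delta,\qquad\delta=z/X^2,\quad z=1,2,4,\dots,X^2/4 . \eqno(17)
$$
Put $\nabla h(t)=h(t+\delta/2)-h(t-\delta/2)$. Then $S_\delta-S_{2\delta}=-\frac12S_\delta\nabla^2$. Hence $h_\delta=\psi_\delta*\nabla h$, where
$$
\psi_\delta(t)=\delta^{-1}\psi(t/\delta),\qquad\psi=\tfrac14\big({\bf 1}_{[1/2,3/2]}-{\bf 1}_{[-3/2,-1/2]}\big).
$$
The function $\Psi(x)=\int\psi(u)\psi(u+x)\,du$ has bounded variation, vanishes for $|x|\ge3$ and has integral zero. Comparing its Riemann sums with its integral, we get
$$
\Big|\sum_{j\ne0}\Psi(jx)\Big|\le C\,{\bf 1}\{x<3\},\qquad x>0. \eqno(18)
$$

{\bf 2.} Fix $\delta=z/X^2$. Let $\nu_z$ be the part of $\nu$ that comes from the pairs with $\gcd(a,n)\le12z$. We claim that
$$
\|\psi_\delta*\nu_z\|^2\le Cz^{-1}\log(2z). \eqno(19)
$$
The left side is a sum over two retained pairs $(a,n)$ and $(a',n')$, where $0\le a<n$ and, by periodicity, $a'$ ranges over $\Z$. The summand is the product of the two masses and
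$$
\delta^{-1}\,\Psi\Big(\frac{an'-a'n}{nn'\delta}\Big).
$$

Consider first the terms with $an'-a'n\ne0$. They vanish unless $|an'-a'n|<12z$. Both $\gcd(a,n)$ and $\gcd(a',n')$ divide $an'-a'n$, so for these terms the restriction defining $\nu_z$ holds automatically and can be dropped. Fix $n,n'$ and let $q=\gcd(n,n')$. Then $an'-a'n$ takes every multiple of $q$ exactly $q$ times. By (18), the contribution of $n,n'$ has modulus at most $CX^{-4}\delta^{-1}q\,{\bf 1}\{q<12z\}$. At most $(2X/q)^2$ couples $n,n'$ have greatest common divisor $q$. The total is therefore at most $Cz^{-1}\sum_{q<12z}1/q$.

Now consider the terms with $a/n=a'/n'$. At most $(2X/e)^2$ pairs $(a,n)$ have $\gcd(a,n)=e$. For each of them $n'$ must be a multiple of $n/e$, which leaves at most $2e$ choices. So there are at most $8X^2\sum_{e\le12z}1/e$ such terms, each of modulus at most $CX^{-4}\delta^{-1}$. This proves (19).

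Since $\psi$ is odd and $\|\nabla h\|\le\Omega(h,\delta)$, we conclude that
$$
\Big|\int h_\delta\,d\nu_z\Big|\le\|\nabla h\|\,\|\psi_\delta*\nu_z\|\le C\sqrt{z^{-1}\log(2z)}\ \Omega(h,z/X^2). \eqno(20)
$$

{\bf 3.} It remains to treat the discarded pairs and the first term of (17). Group the pairs by the condition $E\le\gcd(a,n)<2E$, where $E\le2X$ is a power of $2$, and put $\ell=E^2/X^2$.

The points of one group are reduced fractions with denominators at most $2X/E$, so they are $\ell/4$-separated. Each arises from at most $E$ pairs of the group and thus carries absolute mass at most $E/X^2$. For $|u-t|<\ell/8$ we have $\osc(t,\ell)\le\osc(u,2\ell)$. Integrating over these disjoint arcs, we see that the integral of $\osc(\cdot,\ell)$ against the absolute masses of the group is at most
$$
\frac E{X^2}\cdot\frac4\ell\,\Omega(h,2\ell)=\frac4E\,\Omega(h,2E^2/X^2).
$$
The first term of (17) is bounded by $\osc(\cdot,\ell)$. The group contains a pair discarded from $\nu_z$ only if $6z<E$. This happens for at most $\log_2E$ values of $z$, and for these $|h_\delta|\le\osc(\cdot,2\delta)\le\osc(\cdot,\ell)$. Hence the terms not covered by (20) add up to at most
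$$
4\sum_E(1+\log_2E)\,E^{-1}\,\Omega(h,2E^2/X^2).
$$
Putting $2^j=2E^2$ here and $2^j=z$ in (20), we obtain (11).

{\bf 4.} We prove (b). Since $\Omega(f^2,\delta)\le2\|f\|_\infty\Omega(f,\delta)=o(\delta^{1/4})$, dominated convergence shows that the right side of (11) for $h=f^2$ is $o(X^{-1/2})$. Hence $\sqrt n\,|\Delta_n(f^2)|\to0$ in the Ces\`aro sense, and therefore along a set of density one.

Put $f_l(t)=f(t+l/n)$. For $|l|\le L$, integration over the cells of the grid gives
$$
M_n(f_l-f)^2\le\Omega(f,(L+1)/n)^2=o(n^{-1/2}).
$$
Since $M_n(ff_l)=M_nf^2-\frac12M_n(f_l-f)^2$, the nonrandom part of $H_1(n)$ equals $H(f)+\Delta_n(f^2)+o(n^{-1/2})$. The part quadratic in the errors has mean zero and variance $\sigma^4/(nL)$ once $L<n/2$. The linear part is $2\sigma M_n(\tilde f\xi)$, where $\tilde f$ is the average of the $f_l$ over $1\le|l|\le L$. The function $\tilde f$ is bounded and $M_n\tilde f^2\to H(f)$. Lyapunov's theorem gives (b).

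{\bf 5.} We prove (c). Let $A_i$ be the union of the grids with $n\le2^i$; it has at most $4^i$ points. Put
$$
h_i(t)=2^{-i/2}\min\big(1,\,8\cdot4^i\,{\rm dist}(t,A_i)\big),\qquad f=1+16\sigma\sum_{i\ge i_0}U_ih_i ,
$$
with $U_i$ as in part C and $i_0$ so large that $f\le2$. These functions $f$ are H\"older of order $1/4$, because $\sum_i2^{-i/2}\min(1,8\cdot4^i\delta)\le C\delta^{1/4}$. Further, $\int h_i\ge\frac34\,2^{-i/2}$, so $\partial H/\partial U_i\ge24\sigma2^{-i/2}$.

Let $\hat H_n$ be any estimator and put $p_n(f)={\bf P}_f(|\hat H_n-H(f)|\le4\sigma n^{-1/2})$. For $2^{i-1}<n\le2^i$ and $i\ge i_0$, the conditioning of step C3 bounds the prior mean of $p_n(f)$ by $\sqrt2/3<1/2$. By Fatou's lemma some $f$ satisfies
$$
\liminf_{X\to\infty}X^{-1}\sum_{n\le X}p_n(f)\le1/2 .
$$
But $H(f)\le4$, so the property in (b) would make this lower limit at least ${\bf P}(|N(0,1)|\le1)>1/2$. $\square$

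\section{Confidence regions.}

Fix $p\in(0,1)$ and let $z_p$ satisfy ${\bf P}(|N(0,1)|\le z_p)=p$. Put
$$
B(n)=\sum_{|k|\le\log n}|w(k)|^4|c(k,n)|^2,\qquad I(n)=\Big\{x:|x-H(n)|\le2z_p\sigma\sqrt{B(n)/n}\Big\}.
$$
This interval uses neither $s$ nor $\alpha$.

\vspace{3mm}
{\bf Theorem 6.} {\it Let $s>\theta+d/4$.

{\rm(a)} For an admissible plan and $0\ne f\in\cF(\alpha,\beta)$, the length of $I(n)$ multiplied by $\sqrt n$ tends to $4z_p\sigma\|m\|$ in probability. Outside the set $\cE$ of Theorem 4, ${\bf P}_f(H(f)\in I(n))\to p$.

{\rm(b)} Let $\beta<d/2$ and let $\cE$ be infinite, with $\cE[X]=O(X^{\tau'})$ and $\tau'<1/(2\kappa)-1$. For arbitrary deterministic plans of at most $n$ points and arbitrary data-based intervals $I_n$, there is $f\in\cF(\alpha,\beta)$ for which the events $\{H(f)\in I_n,\ |I_n|\le n^{-1/2}\log n\}$ fail along $\cE$.}

\vspace{2mm}
{\bf Proof.} By the triangle inequality and (14),
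$$
\big|\sqrt{B(n)}-\|m_{\lfloor\log n\rfloor}\|\big|\le C(\log n)^{2\theta}\Big(D_n+O_{\bf P}\big(n^{-1/2}(\log n)^{d/2}\big)\Big).
$$
Since $D_n\le CJ^{-\alpha}$, we have $B(n)\to\|m\|^2>0$ in probability. Now (a) follows from (10). For (b), apply Theorem 2 to the midpoint of $I_n$. $\square$

\section{Concluding remarks.}

{\bf 1.} Riemann integrable solutions.

Take $d=1$ and the periodic Abel kernel: $w(0)=1$ and $w(k)=(2\pi ik)^\theta$ for $k\ne0$, with $0<\theta<1/2$. It maps bounded functions to H\"older functions of order $\theta$. Its inverse maps H\"older functions of any higher order to continuous functions \cite{Zy}. So our results with $\alpha=\theta$ describe the Riemann integrable $f$ with $\rho(N)=O(N^{-2s})$; in the lower bounds one takes $\alpha$ slightly above $\theta$.

For $s>\theta+1/4$, the estimator (9) is efficient along all $n$ if $s+\theta>1/2$, and along almost all $n$ if $s+2\theta>1/2$. For $s+\theta<1/2$, the solution is estimated at the white noise rate along all $n$ if $2(s+\theta)^2>s$. If one of the last conditions on $s+\theta$, $s+2\theta$ or $2(s+\theta)^2$ is strictly reversed, no estimator has the corresponding property for all such $f$.

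\vspace{2mm}
{\bf 2.} Nested plans.

If $Z(n)\subset Z(n+1)$, as for the first $n$ terms of a low-discrepancy sequence, one may take $N_i=2^i$ in part C. The conclusion of Theorem 2 then holds with $\cE=\mathbb{N}$ for every $r>\kappa$. Nested plans therefore cannot go below smoothness $d/2$, even for almost all $n$.

\vspace{2mm}
{\bf 3.} A Poisson number of equispaced points.

Let $d=1$, $w\equiv1$ and $\beta<1/2$, and let $n$ be Poisson with mean $X$. By Lemma 2, uniformly on a H\"older ball, $|\Delta_n(f^2)|>n^{-1/2}$ for at most $C_\varepsilon X^{1/(2\beta)-1+\varepsilon}$ values $n\le2X$. Each value has probability $O(X^{-1/2})$. So for $\beta>1/3$ the estimator $M_ny^2-\sigma^2$ of the energy has error $O_{\bf P}(X^{-1/2})$, uniformly on the ball.

For $\beta<1/3$ no estimator does. The construction of step C1, applied to the grids with $|n-X|\le\sqrt X\log X$, gives two functions that agree on all these grids and whose energies differ by $X^{-3\beta/2-o(1)}$. Thus a Poisson sample size moves the minimax threshold from $1/2$ to $1/3$.

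\vspace{2mm}
{\bf 4.} Limits of the results.

The exceptional set depends on the unknown $f$. Theorem 1 is therefore not an equivalence in Le Cam's sense, and Theorem 6(a) does not give uniform coverage at a prescribed $n$. We have not determined the exact exponent in Theorem 4(c) when $\alpha<\beta$, nor the behaviour at the thresholds other than the one in Theorem 5.

\end{document}
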